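# On the limit law and the best constant of the continuous-time kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sköld and Hössjer (1999) showed that, under a local density condition and weak dependence, the kernel density estimator of a smooth stationary process has variance $(2p+o(1))\log(1/h)/T$. We extend this to a covariance formula for estimators that discard slow passages. Assuming also $\rho$-mixing at a logarithmic rate, locally bounded two-point densities and a derivative of exact Hölder index $H$, we prove asymptotic normality for every bandwidth tending to zero and for the occupation-time density. In the limit law the factor $\log(1/h)$ stops growing at $h=T^{-(1+H)/(2H)}$. For sufficiently large classes of such mixing processes, with a $\beta$-Hölder density and an $H$-Hölder derivative, we show that the minimax mean-squared error, in units of $p(\log T)/T$, tends to $\min\{1/\beta,\,1+1/H\}$.

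*Keywords:* Density estimation; Occupation-time density; Central limit theorem; Exact minimax constant; Stationary processes

## 1. Introduction

A continuous record $X_t$, $t\in[0,T]$, of a stationary process can say much more about the marginal density $f$ than a discrete sample. Castellana and Leadbetter (1986) gave conditions, typically met by rough paths, under which the kernel estimator $f_h$ has variance of order $T^{-1}$. For limit theory in that setting see Bosq and Davydov (1999) and Bosq et al. (1999). For differentiable paths the order is $(\log T)/T$ (Blanke and Bosq, 1997), and Theorem 2.1 of Sköld and Hössjer (1999) identifies the constant:
$$\operatorname{Var}f_h(u)=(2p+o(1))\frac{\log(1/h)}{T},\qquad p=f_{X_0,X_0'}(u,0).\tag{1.1}$$
Sköld (2001) gave variance formulas for other path regularities and in higher dimensions. Blanke and Bosq (2000) showed that such intermediate rates are minimax, and Amorino and Gloter (2021) obtained a $(\log T)/T$ lower bound for planar diffusions. These lower bounds concern the order of the risk.

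Two questions about (1.1) seem to have remained open. The first is whether it describes the actual size of the error, since the variance might be due to events that do not occur before time $T$. The second is whether some other estimator has a smaller constant.

In Section 2 we prove a covariance formula that contains (1.1) and allows passages of speed below $\varepsilon$ to be discarded. In Section 3, under a mixing condition, we show that (1.1) is the variance of a normal limit when $h\ge T^{-1/2}$. If in addition $X'$ has exact Hölder index $H$, we find the limit for all bandwidths. Formula (1.1) then gives the right variance down to $h=T^{-(1+H)/(2H)}$ and overstates it for smaller powers of $T$. In Section 4 we determine the exact minimax constant over classes defined by uniform local and mixing conditions. For twice differentiable densities in these classes, no estimator improves on the constant in (1.1) with $h=T^{-1/4}$.

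## 2. The kernel density estimator

Let $X_t$, $t\in\mathbb R$, be measurable and strictly stationary, and let $X_0$ have a continuous density $f$ in a neighborhood of $u$. The kernel $K$ is bounded, vanishes outside $[-1,1]$ and has integral 1, and $K_h=h^{-1}K(\cdot/h)$. With $w(v)=\min\{1,(|v|-1)_+\}$ put
$$f_{h,\varepsilon}(u)=\frac1T\int_0^TF_t\,dt,\qquad F_t=K_h(X_t-u)\,w(X_t'/\varepsilon).\tag{2.1}$$
For $\varepsilon=0$ the weight is 1, no derivative is needed, and we recover the usual estimator $f_h$. Discarding small derivatives was suggested by Sköld and Hössjer (1999, Section 4) for the occupation-time density, without a variance formula.

Write $Y_\tau=(X_\tau-X_0)/\tau$, let $g_\tau$ be the density of $(X_0,Y_\tau)$, and put
$$g_\tau(x,y;W)=g_\tau(x,y)\,E(W\mid X_0=x,Y_\tau=y),$$
identifying events with their indicators. Bounds on densities are meant almost everywhere. Let $\sup_\delta$ denote the supremum over $|x-u|<\delta$, $|y|<\delta$, $0<\tau<\delta$. Let $\Lambda_\gamma$ be the Hölder constant of order $\gamma$ of $X'$ on $[-1,1]$, and $\rho(t)$ the maximal correlation between $\sigma(X_s,s\le0)$ and $\sigma(X_s,s\ge t)$. We use three conditions.

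**(A)** For some $\delta_0\in(0,1)$, $g_\tau$ exists and is bounded in the range of $\sup_{\delta_0}$. There is a constant $p$ such that $\omega(\delta):=\sup_\delta|g_\tau(x,y)-p|\to0$ as $\delta\to0$.

**(B$_H$)** Here $0<H\le1$. The paths are $C^1$ and

1. for each $0<\gamma<H$ there is $C_\gamma$ with $\sup_{\delta_0}g_\tau(x,y;\Lambda_\gamma>\lambda)\le C_\gamma/\lambda$ for all $\lambda>0$;
2. for each $\gamma'>H$, $\ \omega'(\delta):=\sup_\delta g_\tau(x,y;|X_0'|\wedge|X_\tau'|<\tau^{\gamma'})\to0$ as $\delta\to0$.

**(M)** $\int_1^\infty\rho(t)t^{-1}dt<\infty$. For each $\delta>0$ the pairs $(X_0,X_\tau)$, $\tau\ge\delta$, have uniformly bounded densities on some neighborhood of $(u,u)$.

Condition (A) is assumption 2 of Sköld and Hössjer. Condition (B$_H$) says roughly that a path which returns to the level $u$ after a short time $\tau$ has speed $\tau^{H+o(1)}$. With $\log(1/0)=\infty$, define
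$$\ell(h,\varepsilon)=\min\{\log(1/h),\ (1+1/H)\log(1/\varepsilon)\}.$$

**Theorem 2.1.** *Assume (A). For $i=1,2$ let $h_i>0$ and $\varepsilon_i\ge0$, let $F^i$ be the corresponding integrands in (2.1), and put $\ell_i=\ell(h_i,\varepsilon_i)$. Assume (B$_H$) unless $\varepsilon_1=\varepsilon_2=0$. Write $c(\tau)=\operatorname{Cov}(F_0^1,F_\tau^2)+\operatorname{Cov}(F_0^2,F_\tau^1)$, and suppose that one of the following holds:*

1. $\int_\delta^\infty|c(\tau)|\,d\tau=o(\ell_1+\ell_2)$ *for every $\delta>0$;*
2. *condition (M).*

*Then, as $T\to\infty$ and $h_i,\varepsilon_i\to0$ at arbitrary relative speeds,*
$$T\operatorname{Cov}\big(f_{h_1,\varepsilon_1}(u),f_{h_2,\varepsilon_2}(u)\big)=2p\min(\ell_1,\ell_2)+o(\ell_1+\ell_2).\tag{2.2}$$

**Proof.** Put $h=h_1\vee h_2$, $\varepsilon=\varepsilon_1\vee\varepsilon_2$, $\ell=\ell(h,\varepsilon)=\min(\ell_1,\ell_2)$ and $m(\tau)=E(F_0^1F_\tau^2)$.

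*Step 1: short lags.* We show that
$$\lim_{\delta\to0}\ \limsup_{h,\varepsilon\to0}\ \Big|\ell^{-1}\int_0^\delta m(\tau)\,d\tau-p\Big|=0.\tag{2.3}$$
Terms $O(1)$ may depend on $\delta$ and on the exponents $\gamma,\gamma'$ below, while $C$ does not.

Bounding the factor with the larger bandwidth by its supremum gives $E|F_0^1F_\tau^2|\le C/h$. Lags below $2h/\delta$ therefore contribute $O(1)$. For $\tau\in J=(2h/\delta,\delta)$ and $h<\delta$,
$$m(\tau)=\frac1\tau\iint K(a)K(b)\,g_\tau(u+h_1a,y;W)\,da\,db,\qquad y=\frac{h_2b-h_1a}{\tau},\tag{2.4}$$
where $W=w(X_0'/\varepsilon_1)w(X_\tau'/\varepsilon_2)$ and $|y|\le2h/\tau<\delta$. If $\varepsilon=0$, then $|\tau m(\tau)-p|\le C\omega(\delta)$ and (2.3) follows.

Otherwise fix $0<\gamma<H<\gamma'\le2$. By the mean-value theorem, both $X_0'$ and $X_\tau'$ lie within $\Lambda_\gamma\tau^\gamma$ of $Y_\tau$. We consider three disjoint subsets of $J$.

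On $J_0=\{4h/\varepsilon<\tau<\varepsilon^{1/\gamma}\}$ we have $|y|<\varepsilon/2$. If $W\ne0$, one of the two speeds exceeds $\varepsilon$, so $\Lambda_\gamma\tau^\gamma>\varepsilon/2$. Hence
$$\int_{J_0}E|F_0^1F_\tau^2|\,d\tau\le C\,C_\gamma\,\varepsilon^{-1}\int_0^{\varepsilon^{1/\gamma}}\tau^{\gamma-1}d\tau=O(1).\tag{2.5}$$
Moreover, for small $\varepsilon$,
$$\int_{J\setminus J_0}\frac{d\tau}\tau=\ell_\gamma+O(1),\qquad \ell_\gamma=\min\{\log(1/h),(1+1/\gamma)\log(1/\varepsilon)\}\in[\ell,\ \ell H/\gamma].\tag{2.6}$$

On $J_+=\{\tau\in J:\tau>(2\varepsilon)^{1/\gamma'}\}$, the event $W\neq1$ implies $|X_0'|\wedge|X_\tau'|<\tau^{\gamma'}$. Thus $|\tau m(\tau)-p|\le C(\omega(\delta)+\omega'(\delta))$.

On $J_-=\{\tau\in J:\tau<\delta h/\varepsilon,\ \tau<(\delta\varepsilon)^{1/\gamma}\}$, discard the pairs $(a,b)$ with $|h_2b-h_1a|<3\delta h$. They form a set of area at most $12\delta$. For the other pairs $|y|>3\varepsilon$, so $W\ne1$ implies $\Lambda_\gamma>\varepsilon\tau^{-\gamma}>1/\delta$. Thus $|\tau m(\tau)-p|\le C(\omega(\delta)+\delta+C_\gamma\delta)$.

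The rest of $J$ is contained in
$$[\delta h/\varepsilon,\,4h/\varepsilon]\cup[(\delta\varepsilon)^{1/\gamma},\,(2\varepsilon)^{1/\gamma'}].$$
If $(2\varepsilon)^{1/\gamma'}\le h$, then $J=J_+$ and nothing is left over. Otherwise $\log(1/\varepsilon)\le2\ell+1$, so the rest has $d\tau/\tau$-measure at most $2(1/\gamma-1/\gamma')\ell+O(1)$. On it $|\tau m(\tau)|\le C$. Adding the pieces, and letting first $h,\varepsilon\to0$, then $\delta\to0$, and finally $\gamma,\gamma'\to H$, proves (2.3).

*Step 2: assumption 1.* Applying (2.3) to $|K|/\int|K|$ shows that $\int_0^\delta E|F_0^1F_\tau^2|\,d\tau=O(\ell)$ for small $\delta$. The means $E|F_0^i|$ are bounded, and the indices 1 and 2 may be interchanged. Now use
$$\frac1t\operatorname{Cov}\Big(\int_0^tF_s^1\,ds,\int_0^tF_s^2\,ds\Big)=\int_0^t(1-\tau/t)\,c(\tau)\,d\tau.\tag{2.7}$$
Uniformly in $t\ge1$, the lags below $\delta$ contribute $2p\ell$, up to an error whose ratio to $\ell$ vanishes in the iterated limit of (2.3). Under assumption 1 the remaining lags are negligible, and (2.2) follows.

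*Step 3: assumption 2.* Under (M), $c$ is bounded on $[\delta,\infty)$ for small $h$. So (2.7) equals $2p\ell+o(\ell)$ uniformly for $t$ in compact subsets of $[1,\infty)$. We pass to $t=T$ by the doubling argument of Ibragimov (1975).

Let $G$ be $F^1\pm F^2$, centered. Put $S[a,b]=\int_a^bG_s\,ds$ and $\sigma^2(t)=t^{-1}\operatorname{Var}S[0,t]$. By Step 2 and (M),
$$B:=E\Big(\int_0^1|G_s|\,ds\Big)^2=O(\ell_1+\ell_2).$$
We have $\sigma^2(2t)-\sigma^2(t)=t^{-1}\operatorname{Cov}(S[0,t],S[t,2t])$. With $d=t^{1/4}\geq1$, replacing $S[t,2t]$ by $S[t+d,2t+d]$ changes it by at most $4d\sqrt B$ in $L^2$. Consequently
$$|\sigma^2(2t)-\sigma^2(t)|\le\kappa(t)\,(\sigma^2(t)+B),\qquad\kappa(t)=\rho(t^{1/4})+2t^{-1/4}.$$
The function $\kappa$ is decreasing, and $\sum_k\kappa(2^k)<\infty$ by (M). Since $\sigma^2\le4B$ on $[1,2]$, iteration gives $\sigma^2\le CB$ on $[1,\infty)$.

For fixed $j$, write $T=2^it$ with $t\in[2^j,2^{j+1})$. Then
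$$|\sigma^2(T)-\sigma^2(t)|\le CB\sum_{k\ge j}\kappa(2^k).$$
Polarization, followed by $j\to\infty$, gives (2.2). □

**Remark 2.1.** With $h_1=h_2$, $\varepsilon_1=\varepsilon_2=0$ and assumption 1, formula (2.2) is Theorem 2.1 of Sköld and Hössjer (1999), in the form of their Remark 2.1. The cut-off removes the lags between $h/\varepsilon$ and $\varepsilon^{1/H}$. Shorter lags belong to a single passage through the window, and longer ones to returns.

**Example 2.1.** Let $X$ be centered Gaussian with unit variance, spectral density $s$ and spectral moments $\lambda_k$. Suppose either that $s(\lambda)\asymp|\lambda|^{-3-2H}$ at infinity with $0<H<1$, or that $\lambda_4<\infty$ and $H=1$. The covariance matrix of $(X_0,Y_\tau)$ tends to $\operatorname{diag}(1,\lambda_2)$, so (A) holds with $p=f(u)(2\pi\lambda_2)^{-1/2}$. We check (B$_H$).

Since $E(X_t'-X_0')^2\le C|t|^{2H}$, Kolmogorov's criterion gives $E\Lambda_\gamma^2<\infty$ for $\gamma<H$. Let $N=(N_1,N_2)$ be an orthonormal basis of the span of $X_0$ and $Y_\tau$. Write $X_t'=\tilde X_t+\sum_jN_jE(N_jX_t')$, with $\tilde X$ independent of $N$. Each function $E(N_jX_t')$ has Hölder constant at most $\|\Lambda_\gamma\|_2$, so $E(\Lambda_\gamma\mid N)\le C(1+|N|)$. As $N$ is bounded in the relevant range, part 1 follows from Markov's inequality.

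For part 2 it suffices, by time reversal, to show $\operatorname{Var}(X_0'\mid X_0,Y_\tau)\ge c\tau^{2H}$. If $H<1$, the frequencies in $[1/\tau,2/\tau]$ alone contribute at least
$$c\,\tau^{2H}\inf_{a,b}\int_1^2|iz-a-be^{iz}|^2dz,$$
and the infimum is positive. If $H=1$, then $(Y_\tau-X_0')/\tau\to X_0''/2$ in $L^2$. The conditional variance is then asymptotic to $\tau^2(\lambda_4-\lambda_2^2)/4$, where $\lambda_4>\lambda_2^2$.

Condition (M) holds, for instance, when $s(\lambda)=|P(i\lambda)|^{-2}$ for a stable real polynomial $P$ of degree $d\ge2$. The state vector is then Gauss–Markov and $\rho$ decays exponentially. Here $H=1/2$ for $d=2$, and $H=1$ for $d\ge3$.

## 3. Limit laws

Suppose the paths are $C^1$. Since $f$ is bounded near $u$, Bulinskaya's (1961) lemma shows that almost surely no $t\in[0,T]$ has $X_t=u$ and $X_t'=0$. The level $u$ is therefore visited finitely often, and almost surely not at $0$ or $T$. Substituting $x=X_t$ near each visit gives
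$$\lim_{h\to0}f_{h,\varepsilon}(u)=f_{0,\varepsilon}(u):=\frac1T\sum_{t\in[0,T]:\,X_t=u}\frac{w(X_t'/\varepsilon)}{|X_t'|}\quad\text{a.s.}\tag{3.1}$$
In particular $f_0=f_{0,0}$ is the normalized occupation-time density (Geman and Horowitz, 1973). Put $\mu_h=EK_h(X_0-u)$ for $h>0$, and $\mu_0=f(u)$.

**Theorem 3.1.** *Assume (A) and (M), and let $h=h(T)\to0$. Suppose that one of the following holds:*

1. *$h>0$ and $\limsup\log(1/h)/\log T\le1/2$, in which case put $\ell_T=\log(1/h)$;*
2. *(B$_H$) holds and $h\ge0$ is arbitrary, in which case put $\ell_T=\min\{\log(1/h),\frac{1+H}{2H}\log T\}$.*

*Then*
$$(T/\ell_T)^{1/2}\,(f_h(u)-\mu_h)\ \xrightarrow{d}\ N(0,2p).\tag{3.2}$$

**Proof.** We first take $h>0$. The proof uses truncation, as is usual at the boundary of the normal domain of attraction (cf. Bradley, 1988). The main point is the Lindeberg condition in Step 2.

*Step 1: reduction.* In case 2, $Y_\tau\to X_0'$ almost surely. By (A) and Fatou's lemma, the law of $(X_0,X_0')$ has a bounded density near $(u,0)$. Hence
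$$E|f_h(u)-f_{h,\varepsilon}(u)|\le C\varepsilon.\tag{3.3}$$
We may therefore replace $f_h$ by $f^\circ=f_{h,T^{-1/2}}$, centered at its own mean. Note that $\ell(h,T^{-1/2})=\ell_T$. In case 1 put $f^\circ=f_h$.

Fix $\eta\in(0,1)$. In case 1 let $f^*=f_{h^{1-\eta}}$. In case 2 let $f^*=f_{h,\varepsilon}$ with $\varepsilon=T^{-(1-\eta)/2}$. The corresponding value $\ell^*$ of $\ell$ lies in $[(1-\eta)\ell_T,\ell_T]$, and Theorem 2.1 gives
$$T\operatorname{Var}(f^\circ-f^*)=2p(\ell_T-\ell^*)+o(\ell_T)\le(2p\eta+o(1))\ell_T.$$
As $\eta$ is arbitrary, it suffices to prove that $(T/\ell^*)^{1/2}(f^*-Ef^*)\to N(0,2p)$. From now on $F$ is the integrand of $f^*$.

*Step 2: the Lindeberg condition.* Let $\xi=\int_0^1|F_t|\,dt$ and $R=T^{1/2-\eta/4}$. We know that $E\xi^2=O(\ell^*)$, and we claim that
$$E\,\xi^2\mathbf 1_{\{\xi>R\}}=o(\ell^*).\tag{3.4}$$
In case 1, $\xi\le Ch^{-(1-\eta)}\le R$ for large $T$, and the claim is trivial.

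In case 2, choose $\gamma<H<\gamma'\le2$ with $1/\gamma-1/\gamma'\le\eta/16$, and put $D=T^{\gamma\eta/16}$. Call a pair $0\le s<t\le1$ *regular* if $|X_t'|\ge(t-s)^{\gamma'}$ and the $\gamma$-Hölder constant of $X'$ on $[0,1]$ is at most $D$. Split $\xi^2=2\iint_{s<t}|F_sF_t|\,ds\,dt$ accordingly.

By stationarity, the expected contribution of the irregular pairs is at most
$$2\int_0^1E\big(|F_0F_\tau|;\ |X_\tau'|<\tau^{\gamma'}\text{ or }\Lambda_\gamma>D\big)\,d\tau.$$
Lags outside $J$ contribute $O(1)$, by the bound $C/h$ and by (M). So do lags in $J_0$, by (2.5). By (2.4) and (2.6), the other lags contribute at most $C(\omega'(\delta)+C_\gamma/D)(\ell^*H/\gamma+O(1))$. Since $\delta$ is arbitrary, the total is $o(\ell^*)$.

For the regular pairs we give a pathwise bound. Fix $s$, and let $A_s$ be the set of $t$ such that $(s,t)$ is regular and $|X_t'|\ge\varepsilon$. If $t<t'$ belong to $A_s$ and $X_t=X_{t'}$, then $X'$ vanishes between them, so
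$$t'-t\ge(|X_t'|/D)^{1/\gamma}.$$
Put $\tau_0=\varepsilon^{1/\gamma'}$. Cover $(s,1]$ by $(s,s+\tau_0]$ and the intervals $(s+2^k\tau_0,s+2^{k+1}\tau_0]$ with $k\ge0$ and $2^k\tau_0<1$. There are $O(\log T)$ intervals. On one of length $\tau$, all points of $A_s$ have speed at least $\tau^{\gamma'}$. The number of these points at any given level is thus at most
$$1+D^{1/\gamma}\tau^{1-\gamma'/\gamma}\le1+D^{1/\gamma}\varepsilon^{1/\gamma'-1/\gamma}\le1+T^{3\eta/32}.$$
So, for large $T$, each level is visited at most $T^{\eta/8}$ times during $A_s$. The area formula gives
$$\int_{A_s}|F_t|\,dt\le\varepsilon^{-1}\int_{A_s}|K_h(X_t-u)|\,|X_t'|\,dt\le C\varepsilon^{-1}T^{\eta/8}=CRT^{-\eta/8}.$$
The regular pairs therefore contribute to (3.4) at most
$$CRT^{-\eta/8}E\,\xi\mathbf 1_{\{\xi>R\}}\le CT^{-\eta/8}E\xi^2=o(\ell^*).$$
This proves (3.4).

*Step 3: blocks.* We use Theorem 1.1 of Shao (1995). For a centered stationary sequence with maximal correlation coefficients bounded by $\bar\rho(k)\downarrow0$, and for $q\ge2$,
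$$E\Big|\sum_{i\le m}Z_i\Big|^q\le Am^{q/2}e^{A\sum_{i\le\log_2m}\bar\rho(2^i)}\|Z_1\|_2^q+Am\,e^{A\sum_{i\le\log_2m}\bar\rho^{2/q}(2^i)}\|Z_1\|_q^q,$$
where $A$ depends only on $q$ and $\bar\rho$. For functions of the path on successive unit intervals we may take $\bar\rho(k)=\rho(k-1)$. By (M) this gives
$$E\Big(\sum_{i\le m}Z_i\Big)^2\le Cm\,EZ_1^2,\qquad E\Big(\sum_{i\le m}Z_i\Big)^4\le Cm^2(EZ_1^2)^2+m^{1+o(1)}EZ_1^4.\tag{3.5}$$

Let $n=\lfloor T\rfloor$, and let $Z_i$ be the centered version of
$$\int_{i-1}^iF_t\,dt\cdot\mathbf 1\Big\{\int_{i-1}^i|F_t|\,dt\le R\Big\}.$$
By (3.4) and (3.5), the truncation changes a sum of $m$ terms by a variable of variance $o(m\ell^*)$. The interval $[n,T]$ is also negligible.

Fix $k$. Take $k$ blocks of $m=\lfloor n/k\rfloor-\lfloor\sqrt n\rfloor$ consecutive indices, separated by gaps of length $\lfloor\sqrt n\rfloor$. The omitted terms have variance $o(T\ell^*)$. Let $U_1,\dots,U_k$ be the block sums divided by $(T\ell^*)^{1/2}$. Theorem 2.1, with observation length $m$, gives $EU_1^2\to2p/k$. Since $EZ_1^4=O(R^2\ell^*)$, (3.5) gives $\limsup EU_1^4\le C/k^2$.

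Thus, for fixed $\theta$,
$$Ee^{i\theta U_1}=1-p\theta^2/k+O(k^{-3/2})+o(1).$$
The characteristic function of $\sum_jU_j$ differs from the $k$th power of this by at most $4k\rho(\lfloor\sqrt n\rfloor)\to0$. Letting $T\to\infty$ and then $k\to\infty$ gives the limit $e^{-p\theta^2}$.

*Step 4: zero bandwidth.* Whenever $h(T)=0$, use (3.1) to choose $0<h'\le T^{-(1+H)/(2H)}$ with $P(|f_{h'}(u)-f_0(u)|>1/T)<1/T$ and $|\mu_{h'}-f(u)|<1/T$. Replacing $h$ by $h'$ leaves $\ell_T$ unchanged, so the case already proved applies. □

**Corollary 3.1.** *Under (A), (B$_H$) and (M),*
$$\Big(\frac{T}{\log T}\Big)^{1/2}\Big(\frac1T\sum_{t\in[0,T]:\,X_t=u}\frac1{|X_t'|}-f(u)\Big)\ \xrightarrow{d}\ N\big(0,(1+1/H)p\big).$$
*For $h=T^{-\alpha}$ with $\alpha>(1+H)/(2H)$, the variable $(T/\log T)^{1/2}(f_h(u)-\mu_h)$ has this same limit, although its variance tends to $2\alpha p$.*

**Proof.** Combine Theorems 2.1 and 3.1. □

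**Example 3.1.** For a Gaussian damped oscillator driven by white noise ($d=2$ in Example 2.1), the critical bandwidth is $T^{-3/2}$ and the limit variance in Corollary 3.1 is $3p$. For $d\ge3$ they are $T^{-1}$ and $2p$.

## 4. The best constant

We now make the assumptions uniform and drop the second half of (B$_H$). For $\beta\ge0$, $0<H\le1$ and $M\ge3$, let $U=(u-1/M,u+1/M)$. Let $\mathcal P(\beta,H,M)$ be the class of stationary processes with $C^1$ paths satisfying the following conditions.

1. On $U$ the density $f$ exists and has Hölder norm of order $\beta$ at most $M$. For $\beta>0$ this norm involves $\lceil\beta\rceil-1$ derivatives. For $\beta=0$ we require that $f$ be continuous and bounded by $M$.
2. (A) holds with $\delta_0=1/M$, with $p=p_X\in[1/M,M]$, and with $\omega(\delta)\le M/\log(1/\delta)$ for $\delta\le1/M$.
3. $\sup_{1/M}g_\tau(x,y;\Lambda_H>\lambda)\le M/\lambda$ for all $\lambda>0$.
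4. For every $\tau>0$, $(X_0,X_\tau)$ has a density at most $M(1+1/\tau)$ on $U\times U$. Also $\rho(t)\le M(\log t)^{-2}$ for $t>1$.

**Theorem 4.1.** *For $\beta\ge0$ and $0<H\le1$ there is $M_0$ such that, for every $M\ge M_0$,*
$$\lim_{T\to\infty}\ \inf_{\hat f}\ \sup_{X\in\mathcal P(\beta,H,M)}\ \frac{T}{p_X\log T}\,E\big(\hat f-f(u)\big)^2=\min\Big\{\frac1\beta,\ 1+\frac1H\Big\},\tag{4.1}$$
*where the infimum is over all estimators based on $X_t$, $t\in[0,T]$. The limit is attained by $f_{h,\varepsilon}(u)$ with $h=T^{-1/(2\beta)}$ (and $h=0$ if $\beta=0$), where*

1. *for $\beta\ge1/2$, $\varepsilon=0$ and $K$ has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$;*
2. *for $\beta<1/2$, $\varepsilon=T^{-1/2}$ and $K\ge0$.*

**Proof.** *Step 1: the upper bound.* Suppose $h>0$. If $\varepsilon=0$, then (2.4) gives $\tau m(\tau)\le p+C\omega(\delta)$ on $J$. If $K\ge0$, the same bound holds because $0\le W\le1$, and condition 3 allows $\gamma=H$ in (2.5) and (2.6). In both cases
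$$\int_0^\delta m(\tau)\,d\tau\le(p+C\omega(\delta))\,\ell(h,\varepsilon)+O(1),$$
and the corresponding integral for $|K|$ is $O(\ell(h,\varepsilon))$. Steps 2 and 3 of the proof of Theorem 2.1 then give
$$T\operatorname{Var}f_{h,\varepsilon}(u)\le(2p_X+o(1))\,\ell(h,\varepsilon).$$
The constants depend only on $M$, $H$ and $K$, so this holds uniformly over the class as $T\to\infty$ and $h,\varepsilon\to0$.

For $\beta>0$, Taylor's formula and (3.3) bound the bias by $C(h^\beta+\varepsilon)=O(T^{-1/2})$. Also $2\ell(h,\varepsilon)/\log T$ equals the right side of (4.1). For $\beta=0$, let $h\to0$ with $T$ fixed, and use (3.1), the continuity of $f$ and Fatou's lemma.

For the lower bound take $u=0$ and fix
$$0<\alpha<\tfrac12\min\{1/\beta,\,1+1/H\}.$$
Choose $H'>H$ with $\alpha H'/(1+H')<1/2$. Put $a(t)=\sin^2\pi t$, $I=\{t\in[0,1]:a(t)\ge1/22\}$ and $Q=[-5,5]^2$.

*Step 2: a curve that follows no line for long.* We claim that there is $\psi\in C^1[0,1]$ such that $\|\psi\|_\infty$, $\|\psi'\|_\infty$ and the $H$-Hölder constant of $\psi'$ are at most 1, and
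$$\sup_{(z,v)\in Q}\operatorname{Leb}\{t\in I:|z+vt+\psi(t)+1/a(t)|\le r\}\le Cr^{1/(1+H')}\log(1/r),\qquad 0<r\le\tfrac12.\tag{4.2}$$
The argument is the usual one based on local nondeterminism (Berman, 1973). Let $\psi(t)=c\int_0^t(t-s)^{H'+1/2}dB_s$, with $B$ a Brownian motion. Its derivative is almost surely $H$-Hölder, so for small $c>0$ the norm bounds hold with positive probability.

Given $B$ up to time $s<t$, $\psi(t)$ is Gaussian with variance proportional to $(t-s)^{2+2H'}$. Let $\mathcal O$ be the measure of the set in (4.2) for fixed $(z,v)$. Successive conditioning gives
$$E\mathcal O^n\le n!\Big(\int_0^\infty\min\{1,Cr\tau^{-1-H'}\}\,d\tau\Big)^n=n!\,\big(C_1r^{1/(1+H')}\big)^n.$$
Hence $P(\mathcal O>8jC_1r^{1/(1+H')})\le2e^{-4j}$. Apply this with $r=2^{-j}$ at the $O(4^j)$ points of a grid of mesh $2^{-j-2}$ in $Q$. Every set in (4.2) with $r\le2^{-j-1}$ is contained in one of these grid sets, so (4.2) holds almost surely, with a random $C$, by the Borel–Cantelli lemma. Fix a realization having all the required properties.

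*Step 3: a family of processes.* For $(z,v)\in Q$ define the excursion
$$x_{z,v}(t)=1+a(t)\,(z+vt+\psi(t)),\qquad0\le t\le1.$$
If $|x_{z,v}(t)|\le1/2$, then $t\in I$.

Let $s_i$ be those points of a unit Poisson process that have no other point within distance 1. Their intensity is $\nu=e^{-2}$, and their pair intensity is at most 1. Give them independent marks $(z_i,v_i)$ with a smooth density $\varphi$ supported in $Q$. Put $X_t=x_{z_i,v_i}(t-s_i)$ on $[s_i,s_i+1]$, and $X_t=1$ elsewhere. (The atom at 1 lies outside $U$.) This process is stationary with $C^1$ paths, $\Lambda_H$ is bounded by an absolute constant, and $\rho(t)=0$ for $t>3$.

Write $\Gamma_t(x)=(x-1)/a(t)-\psi(t)$ and $G(t)=\Gamma_t(0)$. A change of variables shows that the marginal density on $|x|<1/2$ is
$$f[\varphi](x)=\nu\int_I\int\varphi(\Gamma_t(x)-vt,v)\,dv\,\frac{dt}{a(t)}.\tag{4.3}$$
Similarly, for $|x|,|y|,\tau$ below a small absolute constant,
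$$g_\tau[\varphi](x,y)=\nu\int_I\frac{\varphi(\Gamma_t(x)-\bar vt,\bar v)}{a(t)a(t+\tau)}\,dt,\qquad\bar v=\frac{\Gamma_{t+\tau}(x+\tau y)-\Gamma_t(x)}\tau.$$
Here $\bar v=G'(t)+O(|x|+|y|+\tau^H)$. Put
$$p[\varphi]=\nu\int_I\varphi(G(t)-tG'(t),G'(t))\,a(t)^{-2}\,dt.$$
These three expressions are linear in $\varphi$. For any smooth $\varphi$ supported in $Q$, of either sign,
$$\sup\nolimits_\delta|g_\tau[\varphi]-p[\varphi]|\le C\min\{\|\varphi\|_\infty,\ \|\varphi\|_{C^1}\delta^H\}.\tag{4.4}$$

When $\varphi$ is a density, the density of $(X_0,X_\tau)$ near $(0,0)$ is at most $C(\|\varphi\|_\infty/\tau+\|\varphi\|_\infty^2)$. The two terms correspond to the two times lying in the same excursion or in different ones.

Fix a smooth density $q$, supported in $Q$ and positive on $[-4,4]^2$, and write $p=p[q]$. For $t$ near $1/2$ we have $(G-tG',G')\in[-4,4]^2$, so $p$ is bounded above and below by positive constants. None of the constants in this step depends on $\psi$. Hence there is $M_0=M_0(\beta,H)$ such that the process with mark density $q$ satisfies conditions 1–4 for all $M\ge M_0$, with a margin of a factor 2 in every bound.

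*Step 4: perturbation.* Let $h=T^{-\alpha}$, let $k\ge0$ be a smooth kernel supported in $[-1,1]$, and put
$$L(z,v)=\int_0^1k_h(x_{z,v}(s))\,ds,\qquad\mu=\int Lq=O(1),$$
$$q_\theta=q\,(1+\theta(L-\mu)),\qquad|\theta|\le T^{-1/2}.$$
By (4.2), $L\le Ch^{-H'/(1+H')}\log(1/h)$ on $Q$. Hence $|\theta(L-\mu)|\le T^{-\kappa}$ for some $\kappa>0$ and all large $T$, and $q_\theta$ is a density. We check that the corresponding processes belong to the class for large $T$.

Put $\varphi=q_\theta-q$. Then $\|\varphi\|_\infty\le CT^{-\kappa}$ and $\|\varphi\|_{C^1}\le CT^{2\alpha}$. Bounding the minimum in (4.4) by a weighted geometric mean gives $CT^{-\kappa'}\delta^{\kappa'}$ for some $\kappa'>0$. For large $T$ this is at most $1/\log(1/\delta)$ for all $\delta<1$. Also $p[q_\theta]\to p$ uniformly in $\theta$. Conditions 2–4 follow.

For condition 1, let $\tilde L(z,v)=h^{-1}\operatorname{Leb}\{s:|x_{z,v}(s)|\le h\}$. Then
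$$|\partial_z^j\varphi|\le C_j|\theta|h^{-j}(1+\tilde L)\mathbf 1_Q.$$
Along the line $z=\Gamma_t(x)-vt$, the value $x_{z,v}(s)$ is affine in $v$ with slope $a(s)(s-t)$. Therefore
$$\int(\tilde L\mathbf 1_Q)(\Gamma_t(x)-vt,v)\,dv\le\frac Ch\int_I\min\Big\{1,\frac h{|s-t|}\Big\}\,ds\le C\log(1/h).$$
Differentiating (4.3), we bound the $j$th derivative of $f[\varphi]$ by $C_jT^{-1/2}h^{-j}\log(1/h)$. By interpolation, its Hölder norm of order $\beta$ is $O(T^{\alpha\beta-1/2}\log T)=o(1)$. So condition 1 holds as well.

*Step 5: the information bound.* Insert the definition of $L$ into (4.3) and substitute $x'=x_{z,v}(s)$ for $v$. This gives
$$f[qL](x)=\nu\int_I\int_0^1\int k_h(x')\,\frac{q(z,v)}{a(t)a(s)|s-t|}\,dx'\,ds\,dt,$$
where $(z,v)$ is determined by $x_{z,v}(t)=x$ and $x_{z,v}(s)=x'$.

Let $|x|\le h$. The lags $|s-t|\le2h/\delta$ contribute $O(1/\delta)$, as one sees before the substitution from $k_h\le C/h$. The lags $|s-t|\ge\delta$ also contribute $O(1/\delta)$. For the other lags, $(z,v)=(G(t)-tG'(t),G'(t))+O(\delta^H)$, and $s-t$ takes both signs. Hence, uniformly in $|x|\le h$,
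$$f[qL](x)=(2p+o(1))\log(1/h).\tag{4.5}$$

The target $\Psi(\theta)=f[q_\theta](0)$ is affine in $\theta$. By (4.5), its slope is
$$\Psi'=f[qL](0)-\mu f[q](0)=(2p+o(1))\log(1/h).$$
Likewise
$$\nu\int L^2q=\int k_h(x)f[qL](x)\,dx=(2p+o(1))\log(1/h).$$

The observed path is a function of the points $s_i\in[-1,T]$ and their marks. The law of the points does not involve $\theta$. So the Fisher information in these data is, uniformly in $\theta$,
$$\mathcal I(\theta)=\nu(T+1)\int\frac{(L-\mu)^2q}{1+\theta(L-\mu)}=(2p+o(1))\,T\log(1/h).$$

Give $\theta$ the prior density $T^{1/2}\cos^2(\pi T^{1/2}\theta/2)$ on $|\theta|\le T^{-1/2}$. Its Fisher information is $\pi^2T$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of every estimator of $\Psi(\theta)$ from below by
$$\frac{\Psi'^2}{\sup_\theta\mathcal I(\theta)+\pi^2T}=(2p\alpha+o(1))\frac{\log T}T.$$
Since $p[q_\theta]\to p$ uniformly, the lower limit of the normalized minimax risk in (4.1) is at least $2\alpha$. Letting $2\alpha$ increase to $\min\{1/\beta,1+1/H\}$ completes the proof. □

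**Remark 4.1.** For $\beta=2$, the ordinary kernel estimator with $h=T^{-1/4}$ has asymptotic risk $\frac p2(\log T)/T$, and Theorem 4.1 shows that the constant $1/2$ is the best possible over the class. At the other extreme, $f_{0,T^{-1/2}}$ needs no kernel, no bandwidth and no knowledge of $H$. It attains the minimax constant $1+1/H$ for every $H$ when $f$ is only assumed continuous.

**Remark 4.2.** Theorem 4.1 is a statement about the whole class. Additional structure can give a faster rate, as Sköld and Hössjer (1999, Theorem 4.1) show under independence of $X_0$ and $X_0'$ and further moment conditions.
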